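# A FOURTH-ROOT LAW FOR REGRET IN FACTORED MDPS WITH MANY EXOGENOUS FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the regret caused by unknown exogenous transitions in a non-episodic factored MDP with an arbitrary known reward. For $d_{\rm exo}$ exogenous factors with $W$ values and $m$ parents each, the known lower bound has $W^m$ under the square root and the known upper bound has $W^{m+1}$. We show that the true exponent can lie halfway between them. We measure expected regret against the best $T$-step policy, and assume a known bound $H$ on how much the endogenous state can change the optimal value. Let $m\ge2$, $W\ge512$, $d_{\rm exo}\ge C(m+W\log T)$ and $T\ge CHd_{\rm exo}W^{m+6}$, for a universal constant $C$. With one endogenous factor and two actions, the minimax regret is then
$$\widetilde\Theta\Big(\sqrt{H\,d_{\rm exo}\,W^{m+1/2}\,T}\Big).$$
With $d_{\rm endo}$ endogenous factors whose kernels are known, and $H\ge\min\{W,d_{\rm endo}\}$, the factor $W^{1/2}$ under the root becomes $(W\min\{W,d_{\rm endo}\})^{1/2}$. The lower bound uses an exogenous chain that counts its own outputs, which lets the reward ask about whatever the learner's data leave most uncertain. The upper bound comes from an algorithm, not computationally efficient, that corrects its model by testing its past value functions on fresh samples. In the same regime, planning with a reward-independent estimator refitted at every step has exponent at least $m+1$.

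## 1 INTRODUCTION

Factored MDPs (Osband & Van Roy, 2014) describe a large state by many small factors. Each factor has one transition row for every value of its parents. A basic question is whether learning costs one unit per row or one unit per entry of a row. In a tabular MDP the leading term of the regret counts rows (Azar et al., 2017).

Anonymous (2026) raises this question for *exogenous* factors, which no action influences. Up to logarithms, that paper places their contribution to the regret between
$$\sqrt{d_{\rm exo}W^mT}\qquad\text{and}\qquad D\,d_{\rm exo}\sqrt{W^{m+1}T},$$
where $D$ is the diameter. It attributes the gap in $d_{\rm exo}$ and $W$ to the Cauchy–Schwarz inequality. Exogenous samples arrive whatever the learner does, so one might expect the lower bound to be the truth and a plug-in estimate to attain it. The episodic bounds of Tian et al. (2020) and Chen et al. (2021) seem to agree, since their leading terms have no factor $W$ per row. They have $\log|\mathcal S|$ in its place, however, which is no better once there are $W$ factors.

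We show that both expectations fail when the exogenous factors are numerous. About $W\log T$ of them can store the histogram of the samples drawn from a row. The state then contains the learner's data, and a fixed reward function can pose a decision that depends on those data.

The exponent comes from a packing argument. Suppose a row is sampled $n$ times, and hide a codeword of length $K$ in $K$ of its $W$ dimensions, at strength $\sqrt{K/n}$. The codeword becomes decodable after about $n$ samples. For about $n/K$ samples around that time, the posterior is split between one candidate and all the others. A yes-or-no bet on that candidate then costs every learner about $\sqrt{K/n}$. Hiding $K$ codewords with staggered decoding times keeps such a bet available a constant fraction of the time. This needs $K^2\lesssim W$ dimensions, and it gives regret $W^{1/4}\sqrt n$ per row.

A different calculation gives the same exponent from above. The learner splits the $n$ samples into blocks of length $k$ and uses each block to test the value functions it relied on in the previous one. Errors too small to detect cost $n/\sqrt k$. Each correction spends part of a relative-entropy budget of $W/n$, so the detected errors cost $\sqrt{kW}$. The two costs balance at $W^{1/4}\sqrt n$.

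**Contributions.** (1) A lower bound that exceeds the row count by a factor of at least $W^{1/4}$, with two actions, for $m\ge2$, large $W$, at least $C(m+W\log T)$ exogenous factors and a polynomially long horizon (Theorem 2). (2) An algorithm, Audit-VI, that needs $H$ and $T$ but no mixing or reachability assumption (Theorem 1). Under the conditions of Corollary 1 it matches the lower bound in $H$, $d_{\rm endo}$, $d_{\rm exo}$, $W$, $m$ and $T$, up to logarithms. (3) A proof that, in the same regime, plug-in planning with a reward-independent estimator loses a further $W^{1/4}$ when there is one endogenous factor (Proposition 1).

## 2 PRELIMINARIES

**Notation.** For a distribution $p$ and a function $f$ on a finite set, $pf$ is the mean, $\sigma_p(f)$ is the standard deviation, and ${\rm sp}(f):=\max f-\min f$. The Hellinger distance is $\mathsf h(p,q):=\|\sqrt p-\sqrt q\|_2$, and it satisfies $\mathsf h^2(p,q)\le{\rm KL}(p\|q)$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide universal constants, and $\widetilde\Theta$ also hides powers of $\log T$. The letter $C$ denotes a sufficiently large universal constant.

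A learner interacts with a finite MDP $M=(\mathcal S,\mathcal A,P,r)$ along one trajectory $(s^t,a^t)_{t\le T}$. The reward $r:\mathcal S\times\mathcal A\to[0,1]$ is known and otherwise unrestricted. Let $V_t^\star$ and $Q_t^\star$ be the optimal values for steps $t,\dots,T$. The regret is
$${\rm Reg}_T(M):=V_1^\star(s^1)-\mathbb E\sum_{t=1}^Tr(s^t,a^t).$$

Anonymous (2026) uses the benchmark $T\lambda^\star$, where $\lambda^\star$ is the optimal gain. In a communicating MDP, $T\lambda^\star\le V_1^\star(s^1)+D$. Our upper bound therefore transfers to that benchmark with an additive $D$. Our lower bound is proved for both benchmarks.

## 3 PROBLEM SETTING

We use the model of Anonymous (2026). A state $s=(y,x)\in\mathcal S_{\rm endo}\times\mathcal S_{\rm exo}$ consists of $d_{\rm endo}\ge1$ endogenous and $d_{\rm exo}\ge1$ exogenous factors. Factor $i$ takes values in a set $\mathcal S_i$ of size at most $W$ and has a known set of at most $m$ parents. Given $(s,a)$, the factors move independently. An endogenous factor depends on its parents and on the action. An exogenous factor depends only on its parents, all of which are exogenous.

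A *cell* is a factor together with a value of its parents and, for an endogenous factor, an action. Each cell has one transition row. The numbers of cells are
$$\Sigma_{\rm endo}\le d_{\rm endo}W^m|\mathcal A|,\qquad\Sigma_{\rm exo}\le d_{\rm exo}W^m,\qquad\Sigma:=\Sigma_{\rm endo}+\Sigma_{\rm exo}.$$

**Definition 1 (Endogenous span).** *The endogenous span of $M$ is $H_{\rm endo}(M):=\max_{t,x}{\rm sp}\big(V_t^\star(\cdot,x)\big)$.*

This span is at most $D$, because ${\rm sp}(V_t^\star)\le D$ (Jaksch et al., 2010). It can be $1$ however slowly the exogenous chain mixes. For an integer $H\ge1$, let $\mathcal M$ be the class of MDPs with the parameters above and $H_{\rm endo}(M)\le H$. Learners know $H$, $T$, the parent sets and the reward.

## 4 ALGORITHM

### 4.1 Overview

Audit-VI keeps a model row $q$ at every cell. Like Hybrid-DORL-PI (Anonymous, 2026), it is optimistic on the endogenous factors only. The new component is the audit of §4.4, which moves an exogenous row away from its empirical estimate. The algorithm replans whenever a cell begins an epoch or completes an audit. It enumerates the state space, and we make no claim of computational efficiency. Put
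$$\ell:=\log(8W\Sigma T^2),\qquad\iota:=\ell+\log|\mathcal S_{\rm endo}|.$$

### 4.2 Estimation

For $n\in\{0,1,2,4,\dots\}$, *epoch $n$* of a cell consists of the $\max\{n,1\}$ visits that follow its first $n$ visits. Let $N$ be the histogram of its first $n$ samples. At the start of the epoch, a cell of factor $i$ sets
$$q(w):=\frac{N(w)+\ell}{n+|\mathcal S_i|\ell},\qquad\gamma:=\frac{26W\ell}{\max\{n,1\}}.\tag{1}$$

Let $\mathcal B(s,a)$ be the set of product laws on $\mathcal S_{\rm endo}$ whose factors $p'$ satisfy ${\rm KL}(p'\|q)\le\gamma$ at the cells selected by $(s,a)$. If the endogenous kernels are known, $\mathcal B(s,a)$ contains only the true law and we set $\Sigma_{\rm endo}:=0$. Let $q_x$ be the product of the exogenous model rows selected by $x$.

### 4.3 Planning

The planner tracks $Z_t(y,x)\in[0,H]$, the estimated shortfall of $y$ relative to the best endogenous state at the same $x$. Starting from $Z_{T+1}:=0$, it computes
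$$\begin{aligned}
Q_t(s,a)&:=r(s,a)-\min_{\nu\in\mathcal B(s,a)}(\nu\otimes q_x)Z_{t+1},\qquad\bar Q_t(s):=\max_aQ_t(s,a),\\
U_t(y,x)&:=\min\Big\{\bar Q_t(y,x),\ H+\min_{y'}\bar Q_t(y',x)\Big\},\\
Z_t(y,x)&:=\max_{y'}U_t(y',x)-U_t(y,x).
\end{aligned}\tag{2}$$
A state is *clipped* at step $t$ if $U_t<\bar Q_t$ there. The learner plays $a^t\in\arg\max_aQ_t(s^t,a)$.

### 4.4 Auditing the Exogenous Rows

At step $t$, each exogenous factor $i$ has one *query* for every $y'\in\mathcal S_{\rm endo}$. This is the function $f$ on $\mathcal S_i$ obtained from $Z_{t+1}(y',\cdot)$ by averaging out the other exogenous factors under $q_{x^t}$.

Let $B$ be the largest power of two not exceeding $\max\{1,\sqrt{W\ell/\iota}\}$. An exogenous epoch with $n\ge B$ is cut into $B$ blocks of $k:=n/B$ visits. Block $j$ uses a row $q_j$, where $q_1=q_2$ is given by (1). During block $j$ the cell records each of its queries $f$, with the tolerance
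$$\rho(f):=\big(\sigma_{q_j}(f)+H\sqrt\gamma\big)\sqrt{2\iota/k}+H\iota/k.$$
Let $\hat p_{j+1}$ be the empirical law of block $j+1$ alone. When that block ends, and if $j+2\le B$, the cell sets
$$q_{j+2}:=\arg\min\Big\{{\rm KL}(q'\|q_{j+1}):\ |q'f-\hat p_{j+1}f|\le\rho(f)\text{ for every query }f\text{ of block }j\Big\}.\tag{3}$$
If no distribution $q'$ of finite divergence is feasible, the row is left unchanged.

## 5 REGRET ANALYSIS

**Theorem 1 (Regret upper bound).** *For every $M\in\mathcal M$, Audit-VI satisfies*
$${\rm Reg}_T(M)\lesssim\ell\sqrt{HT\,\Sigma_{\rm exo}}\,\big(W\min\{W,d_{\rm endo}\}\big)^{1/4}+\ell\sqrt{HT\,W\Sigma_{\rm endo}}+\ell^2HW\Sigma.$$
*If the endogenous kernels are known, this holds with $\Sigma_{\rm endo}=0$.*

The proof is in Appendix B. Its main difficulty is that the error of an exogenous row becomes known only after the audit, so no bonus can cancel it in advance. To obtain $\sqrt H$ rather than $H$, we compare the learner with an auxiliary trajectory that jumps whenever it meets a clipped state. Both trajectories have total variance of order $HT$, up to lower-order terms.

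## 6 LOWER BOUND

**Theorem 2 (Regret lower bound).** *Suppose that*
$$|\mathcal A|\ge2,\quad m\ge2,\quad W\ge512,\quad d_{\rm exo}\ge C(m+W\log T),\quad T\ge CHd_{\rm exo}W^{m+6},\tag{4}$$
*and let $b:=\min\{d_{\rm endo},H,\lfloor W/2\rfloor\}$. There are parent sets, a reward and endogenous kernels with the following property. For every learner that knows them, some choice of exogenous kernels gives an $M\in\mathcal M$ with*
$${\rm Reg}_T(M)\gtrsim\sqrt{Hd_{\rm exo}W^mT}\;\big(W\lceil b/\log W\rceil\big)^{1/4}.$$
*The MDP can be taken communicating, and the bound also holds against the benchmark $T\lambda^\star$.*

Appendix C gives the construction. Together, the two theorems determine the minimax regret.

**Corollary 1 (Minimax regret).** *Assume (4) and $H\ge\min\{W,d_{\rm endo}\}$. Assume also that the endogenous kernels are known or that $d_{\rm exo}\ge|\mathcal A|d_{\rm endo}\sqrt W$. Then the minimax regret over $\mathcal M$ is*
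$$\widetilde\Theta\Big(\sqrt{Hd_{\rm exo}W^mT}\,\big(W\min\{W,d_{\rm endo}\}\big)^{1/4}\Big).$$
*For $d_{\rm endo}=1$ and $|\mathcal A|=2$, condition (4) alone gives $\widetilde\Theta\big(\sqrt{Hd_{\rm exo}W^{m+1/2}T}\big)$.*

*Proof.* The hypotheses give $W\Sigma_{\rm endo}\le d_{\rm exo}W^{m+1/2}$, $\ell\lesssim\log T$ and $HW\Sigma\le\sqrt{Hd_{\rm exo}W^mT}$. So Theorem 1 gives the upper bound. They also give $b\gtrsim\min\{W,d_{\rm endo}\}$, so Theorem 2 gives the lower bound. □

In this regime, the gap of $\sqrt{d_{\rm exo}}$ in the earlier bounds is slack. Of the gap $\sqrt W$, a factor $W^{1/4}$ is always necessary, and all of it is necessary when $d_{\rm endo},H\ge W$.

The next result shows that a better estimator alone cannot replace the audit.

**Proposition 1 (Plug-in planning).** *Assume (4), and fix any map $\hat p$ from histograms on $[W-2]$ to distributions on $[W-2]$. There are an $M\in\mathcal M$ and a set of exogenous rows supported on $[W-2]$ with the following property. Suppose a learner knows all other rows, estimates each of these rows by applying $\hat p$ to its current histogram, and always plays an optimal action of the resulting model. Then*
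$${\rm Reg}_T(M)\gtrsim\sqrt{Hd_{\rm exo}W^{m+1}T}.$$

**Remark 1 (Scope).** The hard reward reads many factors and computes a posterior. The model allows this, but the bounds say nothing about rewards that are sums of local terms. The hard exogenous chain also mixes slowly. Only its endogenous span is at most $H$, and its diameter and full bias span may be much larger.

## 7 CONCLUSION

With enough exogenous memory, an exogenous row costs more than one number and can cost less than $W$ numbers. Under the conditions of Corollary 1, its effective dimension is the geometric mean of $W$ and $\min\{W,d_{\rm endo}\}$. Plug-in planning can pay for all $W$ entries, and testing the model on its own past queries removes the excess. The rate remains open for fewer than $W\log T$ exogenous factors and for local rewards.

## A AUXILIARY LEMMAS

We use two standard facts.

*Bernstein's inequality.* Let ${\rm sp}(f)\le H$ and let $\hat p$ be the empirical law of $k$ independent samples from $p$. With probability at least $1-2e^{-\iota}$,
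$$|(\hat p-p)f|\le\sigma_p(f)\sqrt{2\iota/k}+H\iota/k.\tag{5}$$

*The Pythagorean inequality* (Csiszár, 1975). If $q'$ minimizes ${\rm KL}(\cdot\|q)$ over a closed convex set that contains $p$, then
$${\rm KL}(p\|q')+{\rm KL}(q'\|q)\le{\rm KL}(p\|q).\tag{6}$$

**Lemma 1 (Change of measure).** *If ${\rm sp}(f)\le H$ and $\mathsf h=\mathsf h(p,q)$, then*
$$|(p-q)f|\le2\sigma_q(f)\mathsf h+H\mathsf h^2\qquad\text{and}\qquad\sigma_p(f)\le\sigma_q(f)+H\mathsf h.$$

*Proof.* Let $\delta:=\sqrt p-\sqrt q$ and $g:=f-qf$, so that $|g|\le H$. The first bound follows from $p-q=2\sqrt q\,\delta+\delta^2$ and Cauchy–Schwarz. The second follows from $\sigma_p(f)\le\|\sqrt p\,g\|_2\le\|\sqrt q\,g\|_2+\|\delta g\|_2$. □

**Lemma 2 (Linearizing a product).** *Let $p=\bigotimes_ip_i$, $q=\bigotimes_iq_i$ and ${\rm sp}(f)\le H$. Let $f_i$ be $f$ with all coordinates but the $i$-th averaged out under $q$. Then $\sum_i\sigma_{q_i}^2(f_i)\le\sigma_q^2(f)$ and*
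$$\Big|(p-q)f-\sum_i(p_i-q_i)f_i\Big|\le H\sum_i{\rm KL}(p_i\|q_i).$$

*Proof.* The functions $f_i-qf$ are projections of $f-qf$ onto mutually orthogonal subspaces of $L^2(q)$. This gives the first claim.

For the second, we may assume that the divergences are finite, restrict to the support of $q$, and shift $f$ so that $|f|\le H/2$. For $u\in[0,1)$ put
$$p_i^u:=q_i+u(p_i-q_i),\qquad g_i:=(p_i-q_i)/p_i^u,\qquad v_i(u):=p_i^u(g_i^2).$$
Under $p^u:=\bigotimes_ip_i^u$ the $g_i$ are independent and centered. The polynomial $F(u):=p^uf$ therefore satisfies
$$|F''(u)|=\Big|p^u\Big(f\sum_{i\ne j}g_ig_j\Big)\Big|\le\frac H2\Big(4\sum_{i<j}v_iv_j\Big)^{1/2}\le H\sum_iv_i(u).$$
Now $v_i$ is the second derivative of $u\mapsto{\rm KL}(p_i^u\|q_i)$, whose value and first derivative vanish at $0$. Multiply by $1-u$ and integrate over $[0,1]$. This bounds $|F(1)-F(0)-F'(0)|$ as claimed. □

## B PROOF OF THEOREM 1 (UPPER BOUND)

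### B.1 Failure Events

Give each cell an i.i.d. sequence of samples from its true row $p$, and reveal one sample per visit. A *failure* occurs if an epoch starts with ${\rm KL}(p\|q)>\gamma$, or if an audit uses a query that violates (5). Let $\tau$ be the first step before which a failure has occurred, with $\tau:=T+1$ if there is none. This is a stopping time.

We show that $\Pr(\tau\le T)\le1/T$. A query is fixed before any sample of the next block is revealed, so (5) applies to it. There are at most $Td_{\rm exo}|\mathcal S_{\rm endo}|$ queries. Hence the second kind of failure has probability at most $1/(4T)$.

For the first kind, the case $n=0$ is trivial. By Bernstein's inequality, outside an event of probability $1/(4T)$, all cells, all $1\le n\le T$ and all $w$ satisfy
$$|N(w)-np(w)|\le\sqrt{2np(w)\ell}+\ell.$$
This implies $np\le4(N+\ell)$ and then $|N+\ell-np|\le5\sqrt{(N+\ell)\ell}$, coordinatewise. With $\tilde q:=(N+\ell)/n$,
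$$\sum_w\frac{p^2}{\tilde q}=\sum_w\frac{(p-\tilde q)^2}{\tilde q}+2-\sum_w\tilde q\le1+\frac{25W\ell}n.$$
Since $q\ge\tilde q/(1+W\ell/n)$, Jensen's inequality gives ${\rm KL}(p\|q)\le\log\sum_wp^2/q\le\gamma$.

Before $\tau$, every model row satisfies ${\rm KL}(p\|q)\le\gamma$. For audited rows this follows by induction on the block. If it holds for $q_j$, then Lemma 1 shows that $\rho(f)$ is at least the right side of (5). So $p$ is feasible in (3), and by (6) the projection does not increase the divergence from $p$.

### B.2 The Audit Bound

Put $\kappa:=\sqrt{W\ell\min\{W\ell,\iota\}}$. Since $\iota\le2\ell d_{\rm endo}$,
$$\kappa\lesssim\ell\sqrt{W\min\{W,d_{\rm endo}\}}.\tag{7}$$

**Lemma 3 (Audit bound).** *On every trajectory there are numbers $\beta_{t,i}\ge0$, indexed by steps $t<\tau$ and exogenous factors $i$, with $\sum_{t,i}\beta_{t,i}\lesssim\ell\kappa\Sigma_{\rm exo}$ and the following property. If $p,q,\gamma$ belong to the cell of factor $i$ at step $t$, then each of its queries at that step satisfies*
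$$|(p-q)f|\lesssim\sigma_q(f)\sqrt{\beta_{t,i}}+H(\beta_{t,i}+\gamma).\tag{8}$$

*Proof.* Fix a cell. Its epochs with $n<B$ contain $B\le\sqrt W\le\kappa$ visits in total. There we take $\beta:=1$, and (8) is trivial.

Now fix an epoch with $n\ge B$. Call block $j$ *audited* if $q_{j+2}$ is used before $\tau$. For a query $f$ of an audited block, both $pf$ and $q_{j+2}f$ are within $\rho(f)$ of $\hat p_{j+1}f$. Hence
$$|(p-q_j)f|\le2\rho(f)+|(q_{j+2}-q_j)f|.$$
By Lemma 1, (8) holds with $\beta:=\iota/k+\mathsf h^2(q_j,q_{j+2})$. At most two blocks visited before $\tau$ are not audited. For them Lemma 1 gives (8) with $\beta:=\gamma$.

Summing (6) over the projections gives $\sum_j\mathsf h^2(q_j,q_{j+1})\le\gamma$, and so $\sum_j\mathsf h^2(q_j,q_{j+2})\le4\gamma$. The sum of $\beta$ over the visits of the epoch is therefore at most
$$6k\gamma+\max\{B-2,0\}\,\iota.$$
The first term is $156W\ell/B\lesssim\kappa$. The second vanishes unless $\iota\le W\ell$, in which case it is at most $\sqrt{W\ell\iota}=\kappa$. Each cell has $O(\ell)$ epochs, which completes the proof. □

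The numbers $\beta_{t,i}$ depend on the future. We use them only in pathwise inequalities.

### B.3 One-Step Errors

Fix $t<\tau$. All planning quantities below belong to the plan in force at step $t$. Let $\beta_t:=\sum_i\beta_{t,i}$. Let $\gamma_t^{\rm exo}$ and $\gamma_t^{\rm endo}$ be the sums of $\gamma$ over the exogenous and the endogenous cells visited at step $t$. Write $p$ for the true law of $x^{t+1}$, and put $q:=q_{x^t}$ and $Z:=Z_{t+1}$.

Lemmas 2 and 3 and Cauchy–Schwarz over the factors give, for every $y'$,
$$|(p-q)Z(y',\cdot)|\lesssim\sigma_q\big(Z(y',\cdot)\big)\sqrt{\beta_t}+H(\beta_t+\gamma_t^{\rm exo}).$$
Since $\mathsf h^2(p,q)\le\gamma_t^{\rm exo}$, Lemma 1 lets us replace $\sigma_q$ by $\sigma_p$. Now average $y'$ under any law $\nu$. By Jensen's inequality and the law of total variance,
$$|(\nu\otimes p-\nu\otimes q)Z|\lesssim\sigma_{\nu\otimes p}(Z)\sqrt{\beta_t}+H(\beta_t+\gamma_t^{\rm exo}).\tag{9}$$

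**The auxiliary trajectory.** Define $\bar s^t=(\bar y^t,x^t)$, with $\bar y^1:=y^1$, as follows. If $\bar s^t$ is clipped, let $\hat y^t$ minimize $\bar Q_t(\cdot,x^t)$. Otherwise let $\hat y^t:=\bar y^t$. Put $\hat s^t:=(\hat y^t,x^t)$ and let $\hat a^t$ maximize $Q_t^\star(\hat s^t,\cdot)$. Draw $\bar y^{t+1}$ from the true endogenous kernel at $(\hat s^t,\hat a^t)$, using independent randomness.

For a state $s$ with exogenous part $x^t$, define the error
$$e(s,a):=PZ(s,a)-\min_{\nu'\in\mathcal B(s,a)}(\nu'\otimes q)Z.$$
Let $v_t$ be the sum of the variances of $Z$ under $P(\cdot|s^t,a^t)$ and under $P(\cdot|\hat s^t,\hat a^t)$. Put
$$E_t:=C\sqrt{v_t(\beta_t+\gamma_t^{\rm endo})}+CH(\beta_t+\gamma_t^{\rm endo}+\gamma_t^{\rm exo}).$$
We claim that
$$|e(s^t,a^t)|\le E_t\qquad\text{and}\qquad e(\hat s^t,\hat a^t)\ge-E_t.\tag{10}$$
The true endogenous law $\nu$ lies in $\mathcal B(s,a)$, so (9) gives both lower bounds on $e$. At $(s^t,a^t)$, the minimizer $\nu'$ satisfies $\mathsf h(\nu,\nu')\le2\sqrt{\gamma_t^{\rm endo}}$. Both parts of Lemma 1 then give
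$$|(\nu\otimes q-\nu'\otimes q)Z|\lesssim\sigma_{\nu\otimes p}(Z)\sqrt{\gamma_t^{\rm endo}}+H(\gamma_t^{\rm endo}+\gamma_t^{\rm exo}).$$
Adding (9) proves (10).

### B.4 Regret Decomposition

Let $\Delta_t:=V_t^\star(s^t)-Q_t^\star(s^t,a^t)$, so that ${\rm Reg}_T=\mathbb E\sum_t\Delta_t$. The steps from $\tau$ on contribute at most $T\Pr(\tau\le T)\le1$. Put
$$G_t:=-Z_t-V_t^\star,\qquad\Phi_t:=G_t(s^t)-G_t(\bar s^t).$$
The two states share their exogenous part. Hence $|\Phi_t|\le2H$, and $\Phi_t=(U_t-V_t^\star)(s^t)-(U_t-V_t^\star)(\bar s^t)$. Moreover,
$$\begin{aligned}
(U_t-V_t^\star)(s^t)&\le(Q_t-Q_t^\star)(s^t,a^t)-\Delta_t,\\
(U_t-V_t^\star)(\bar s^t)&\overset{(a)}{\ge}(\bar Q_t-V_t^\star)(\hat s^t)\ge(Q_t-Q_t^\star)(\hat s^t,\hat a^t).
\end{aligned}$$
Step (a) is an equality if $\bar s^t$ is not clipped. If it is clipped, then $U_t(\bar s^t)=\bar Q_t(\hat s^t)+H$ and $V_t^\star(\bar s^t)\le V_t^\star(\hat s^t)+H$.

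By (2), $Q_t-Q_t^\star=PG_{t+1}+e$. Subtracting the two lines and using (10),
$$\Delta_t\le\big[PG_{t+1}(s^t,a^t)-PG_{t+1}(\hat s^t,\hat a^t)\big]-\Phi_t+2E_t.$$
The bracket is the conditional mean of $\Phi_{t+1}$ evaluated with the plan of step $t$. So these terms telescope in expectation, with a loss of at most $4H$ per plan. The number of plans is at most a deterministic $N_{\rm pl}\lesssim\ell B\Sigma$. With $X:=\mathbb E\sum_{t<\tau}E_t$,
$${\rm Reg}_T\le2X+4HN_{\rm pl}+1.\tag{11}$$

### B.5 Assembling Theorem 1

Since $Z\ge0$, we have $U_t\le1$. A clipped state has $Z_t=0$, and an unclipped state has $Z_t(s)\le1-Q_t(s,a)$ for every $a$. In both cases
$$Z_t(s)\le1+\min_{\nu'\in\mathcal B(s,a)}(\nu'\otimes q)Z=1+PZ(s,a)-e(s,a).$$
By (10), at each of the pairs $(s^t,a^t)$ and $(\hat s^t,\hat a^t)$,
$$P(Z^2)(s,a)-\big(PZ(s,a)\big)^2\le P(Z^2)(s,a)-Z_t(s)^2+2H(1+E_t).$$
Also $Z_t(\hat s^t)\ge Z_t(\bar s^t)$, because a jump starts from a state where $Z_t=0$. So these inequalities telescope along both trajectories, and
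$$\mathbb E\sum_{t<\tau}v_t\lesssim HT+H^2N_{\rm pl}+HX.$$

The sum of $\gamma$ over the visits of one epoch is at most $26W\ell$. Together with Lemma 3, this gives the pathwise bounds
$$\sum_{t<\tau}(\beta_t+\gamma_t^{\rm endo})\lesssim\alpha:=\ell\kappa\Sigma_{\rm exo}+\ell^2W\Sigma_{\rm endo},\qquad\sum_{t<\tau}\gamma_t^{\rm exo}\lesssim\Gamma:=\ell^2W\Sigma.$$
Both $\alpha$ and $N_{\rm pl}$ are $O(\Gamma)$. By Cauchy–Schwarz,
$$X\lesssim\sqrt{\alpha(HT+H^2\Gamma+HX)}+H\Gamma,$$
and therefore $X\lesssim\sqrt{\alpha HT}+H\Gamma$. Substituting into (11) and using (7) proves Theorem 1. □

## C PROOF OF THEOREM 2 (LOWER BOUND)

§C.1 shows that the posterior of a single codeword stays split for some time. §C.2 superposes many codewords in one row and turns them into bets. §C.3 builds an MDP that offers these bets, §C.4 bounds its regret, and §C.5 treats the gain benchmark.

### C.1 One Codeword in Gaussian Noise

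Let $L\ge1$ and $K\ge128L$ be integers. Choose a code $\mathcal C\subset\{\pm K^{-1/2}\}^K$ with $|\mathcal C|\ge e^{K/8}$ and $\langle c,c'\rangle\le1/2$ for $c\ne c'$. A greedy choice works, since by Hoeffding's inequality each codeword excludes at most a fraction $e^{-K/8}$ of the cube. Distinct codewords satisfy $1\le|c-c'|^2\le4$. Define the log-odds
$$\Lambda_c(z):=-\log\sum_{c'\ne c}e^{\langle c'-c,z\rangle}.$$

**Lemma 4 (Time near the decoding threshold).** *Let $\theta$ be uniform on $\mathcal C$, and let $(X_s)$ be a standard Brownian motion in $\mathbb R^K$ with drift $\theta$. Then*
$$\int_{K/16}^{9K}\Pr\big(-2L\le\Lambda_\theta(X_s)\le0\big)\,ds\ge L/64.$$

*Proof.* Write $\Lambda(s):=\Lambda_\theta(X_s)$.

*Early times.* For every $z$, at most $2e^L$ codewords have $\Lambda_c(z)\ge-L$, because each has softmax weight at least $1/(1+e^L)$. If $X$ had no drift, the event $\Lambda(s)\ge-L$ would thus have probability at most $2e^{L-K/8}$. The likelihood ratio of the drift has second moment $e^s$. By Cauchy–Schwarz,
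$$\Pr\big(\Lambda(K/16)\ge-L\big)\le(2e^{L-K/16})^{1/2}\le1/4.$$

*Late times.* We have $\langle c-\theta,\theta\rangle=-|c-\theta|^2/2$. By subadditivity of the square root, conditionally on $\theta$,
$$\mathbb Ee^{-\Lambda(s)/2}\le\sum_{c\ne\theta}e^{-s|c-\theta|^2/8}\le2^Ke^{-s/8}.$$
Hence $\Pr(\Lambda(8K)\le0)\le1/4$. Let $s_0$ be the first time after $K/16$ at which $\Lambda=-L$. By continuity, $\Pr(s_0\le8K)\ge1/2$.

*After the crossing.* Condition on $\theta$ and on the path up to $s_0$. Let $\delta:=\Lambda(s_0+u)-\Lambda(s_0)$ and $Y:=X_{s_0+u}-X_{s_0}\sim\mathcal N(u\theta,uI)$. Then
$$e^{-\delta}=\sum_{c\ne\theta}w_ce^{\langle c-\theta,Y\rangle}$$
for a fixed probability vector $w$. This gives $\mathbb Ee^{-\delta}=1$, and Jensen's inequality gives $\mathbb Ee^\delta\le e^{4u}$. For $u\le L/16$, Markov's inequality applied to $\cosh\delta-1$ yields
$$\Pr(|\delta|>L)\le\frac{e^{L/4}-1}{2(\cosh L-1)}\le\frac12,$$
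since $\cosh L\ge e^L/2\ge e^{L/4}$. The integral is therefore at least $\frac12\cdot\frac L{16}\cdot\frac12$. □

### C.2 Fair Bets on One Row

**Lemma 5 (Fair bets).** *Let $W\ge512$ and $1\le b\le W/2$, and let $n\ge CW^6$ be even. There are a set $\Omega$ with $|\Omega|\le W-2$, a finite family $(p_\theta)$ of laws on $\Omega$, and for every histogram $N$ a menu of functions $g_y^N:\Omega\to[-1,1]$, $y\in\{0,1\}^b$, with $g_0^N=0$, such that the following holds. If $\theta$ is uniform and $N_t$ is the histogram of $t$ samples from $p_\theta$, then*

*(i) $\mathbb E[p_\theta g_y^{N_t}\mid N_t]=0$ for all $y$ and $t$;*

*(ii) $\displaystyle\frac2n\sum_{n/2<t\le n}\mathbb E\max_yp_\theta g_y^{N_t}\gtrsim\frac{(W\lceil b/\log W\rceil)^{1/4}}{\sqrt n}$.*

*Proof.* **The family.** Let $L:=\lfloor b/256\rfloor$ if $b\ge256\log W$, and $L:=1$ otherwise. In both cases $L\gtrsim\lceil b/\log W\rceil$ and $256L\le W-2$. Let $J$ be the largest power of two with $256J^2L\le W-2$. Put $K:=128JL$ and $\Omega:=[2J]\times[K]$. Then $|\Omega|\le W-2$, and the maximality of $J$ gives $K\ge\sqrt{WL}$.

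Let $\chi_1,\dots,\chi_J$ be distinct non-constant rows of the Sylvester–Hadamard matrix of order $2J$. With $\mathbf e_v$ the standard basis of $\mathbb R^K$, define $\xi:\Omega\to(\mathbb R^K)^J$ by
$$\xi_j(u,v):=\sqrt K\,\chi_j(u)\,\mathbf e_v.$$
Under the uniform law $p_0$, the vector $\xi$ has mean zero and identity covariance, and $|\xi|=\sqrt{JK}$. For $c\in\mathcal C$, the function $f_{j,c}:=\langle c,\xi_j\rangle$ takes values $\pm1$.

Take strengths $\varepsilon_j>0$ with $\varepsilon_j^2\in[K/(16n),18K/n]$, to be fixed below. For $\theta\in\mathcal C^J$ set
$$\mu_\theta:=(\varepsilon_j\theta_j)_{j\le J},\qquad p_\theta:=p_0\,e^{\langle\mu_\theta,\xi\rangle-\psi(\theta)},$$
where $\psi$ normalizes. Put $\eta:=\sqrt{18JK/n}$ and $\zeta:=\eta\sqrt{JK}\le3W/\sqrt n$. Then $|\mu_\theta|\le\eta$ and $|\langle\mu_\theta,\xi\rangle|\le\zeta$. By taking $C$ large, we can make $n\zeta^3$ and $\zeta^2/\min_j\varepsilon_j$ smaller than any given constant. Taylor expansion gives
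$$\psi(\theta)=\tfrac12\sum_j\varepsilon_j^2+O(\zeta^3),\qquad\frac{p_\theta}{p_0}=1+\langle\mu_\theta,\xi\rangle+O(\zeta^2).\tag{12}$$

Fix $t\in(n/2,n]$. Let $S$ be the sum of $\xi$ over $t$ samples, and let $\pi_j$ be the posterior of $\theta_j$. By (12), the posterior of $\theta$ is proportional to $\prod_je^{\langle\theta_j,\varepsilon_jS_j\rangle}$ up to a factor $e^{O(n\zeta^3)}$. Hence
$$\Big|\log\frac{\pi_j(c)}{1-\pi_j(c)}-\Lambda_c(\varepsilon_jS_j)\Big|\le1.\tag{13}$$
Call a pair $(j,c)$ *live* if $e^{-2L-3}\le\pi_j(c)\le0.9$. By (13), the pair is live whenever $\Lambda_c(\varepsilon_jS_j)\in[-2L-1,1]$.

**Some true codeword is live.** Choose a smooth $\varphi:\mathbb R\to[0,1]$ that equals $0$ on $[-2L,0]$ and $1$ outside $[-2L-1,1]$, and whose first three derivatives are bounded by a universal constant. For fixed $\theta$ and $\varepsilon$, put
$$F(z):=\prod_j\varphi\big(\Lambda_{\theta_j}(\varepsilon_jz_j)\big).$$
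The derivatives of $\Lambda_c$ along a vector $a$ are, up to sign, cumulants of a variable bounded by $2|a|$. By the chain and product rules, for $1\le k\le3$,
$$|D^kF(z)[a,\dots,a]|\lesssim\Big(\sum_j\varepsilon_j|a_j|\Big)^k\le(\eta|a|)^k.$$

Let $Y$ be either $\xi(w)$ with $w\sim p_\theta$, or a Gaussian vector $\mathcal N(\mu_\theta,I)$. In both cases
$$\mathbb EF(z+Y)=F(z)+DF(z)[\mu_\theta]+\tfrac12\operatorname{tr}D^2F(z)+O(\zeta^3).$$
In the first case this follows from (12) and $\eta|\xi|=\zeta$. In the second it follows from $\eta^3\mathbb E|Y|^3\lesssim\zeta^3$ and $|D^2F[\mu_\theta,\mu_\theta]|\lesssim\eta^4$. Replacing the $t$ summands of $S$ one at a time, as in Lindeberg's method, gives
$$\mathbb EF(S)=\mathbb EF(S')+O(n\zeta^3),\qquad S'\sim\mathcal N(t\mu_\theta,tI).$$

Now let $\theta$ be uniform, and let the $\varepsilon_j^2$ be independent and uniform on their interval. The $J$ factors of $F(S')$ are then independent. Given $\varepsilon_j$, the pair $(\theta_j,\varepsilon_jS_j')$ has the law of $(\theta,X_s)$ in Lemma 4 at time $s=t\varepsilon_j^2$. This time is uniform on an interval of length at most $18K$ that contains $[K/16,9K]$. So each factor vanishes with probability at least $L/(64\cdot18K)$, and
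$$\mathbb EF(S')\le\exp\Big(-\frac{JL}{64\cdot18K}\Big)=e^{-1/147456}.$$

If no pair $(j,\theta_j)$ is live, then $F(S)=1$. Hence some $(j,\theta_j)$ is live with probability at least a universal positive constant. By averaging, we can fix $\varepsilon$ so that
$$\frac2n\sum_{n/2<t\le n}\Pr\big(\text{some }(j,\theta_j)\text{ is live after }t\text{ samples}\big)\gtrsim1.\tag{14}$$

**The menus.** Given $N$, the *bet* on $(j,c)$ is
$$g:=\tfrac12\big(f_{j,c}-\mathbb E[p_\theta f_{j,c}\mid N]\big).$$
It takes values in $[-1,1]$ and satisfies (i). By (12), $p_\theta f_{j,c}=\varepsilon_j\langle c,\theta_j\rangle+O(\zeta^2)$. If $(j,c)$ is live and $\theta_j=c$, then
$$p_\theta g\ge\tfrac14\varepsilon_j\big(1-\pi_j(c)\big)-O(\zeta^2)\ge\frac{\varepsilon_j}{80}\gtrsim\frac{(WL)^{1/4}}{\sqrt n}.\tag{15}$$

If $b\ge256\log W$, the menu contains the bets on all live pairs. There are at most $Je^{2L+3}<2^b$ of them, and the unused entries are zero. Then (14) and (15) give (ii).

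Otherwise $L=1$. The menu contains the bet on the first live pair, if there is one, and zeros. Given $N$, that pair satisfies $\theta_j=c$ with probability at least $e^{-5}$. So (14) and (15) again give (ii). □

### C.3 The Instance

Let $d_0+1$ be the largest power of two not exceeding $d_{\rm exo}/8$. Put
$$\Sigma_0:=d_0(W-1)W^{m-1}\gtrsim d_{\rm exo}W^m,\qquad R:=\lfloor T/(16H)\rfloor,\qquad j_0:=\lceil\log_2T\rceil.$$
Let $n$ be the smallest even integer that is at least $2R/\Sigma_0$. By (4), $n$ is large enough for Lemma 5, and $n\le3R/\Sigma_0$. Take $\Omega$, the family and the menus from that lemma.

Rules (i)–(vi) define the exogenous factors, and rule (vii) defines the endogenous ones.

(i) *Clock.* From **new** or **old**, the clock moves through $1,\dots,b$, then **draw**, then **pay**. It stays at **pay** with probability $1-1/H$. On leaving, it goes to **new** with probability $1/n$ and to **old** otherwise.

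(ii) *Contexts and switches.* The contexts $v_1,\dots,v_{m-1}\in[W]$ and the switches $e_1,\dots,e_{d_0}\in\{0,\dots,W-1\}$ are redrawn when the clock is at **new** and are otherwise kept. A context is drawn uniformly. A switch is $0$ with probability $1-1/d_0$ and is otherwise uniform on the nonzero values.

(iii) *Gates.* For $i\in[d_0]$, the gate $o_i$ becomes $e_i$ if the clock is at $b$, and $0$ otherwise.

(iv) *Sources.* For $i\in[d_0]$, the source $z_i$ becomes $\perp$ if $o_i=0$. Otherwise it is drawn from $p_{\theta(i,o_i,v)}$. There is one hidden parameter $\theta(i,o,v)$ for each of the $\Sigma_0$ cells with $o\ne0$. An extra factor $z_0$ becomes a reset symbol $\mathsf R$ if the clock is at **new**, and $\perp$ otherwise.

(v) *Tree and latch.* The factors $z_0,\dots,z_{d_0}$ are the leaves of a complete binary tree. Each inner node becomes the maximum of its two children, in a fixed order with $\perp<\Omega<\mathsf R$. A latch copies the root unless the root is $\perp$, in which case it keeps its value.

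(vi) *Counters.* Each $w\in\Omega$ has digits $k_{w,0},\dots,k_{w,j_0}\in\{0,1,2,\mathsf R\}$. The input of digit $j\ge1$ is digit $j-1$. The input of digit $0$ is $\mathsf R$ if the root is $\mathsf R$, is $2$ if the root is $w$, and is $0$ otherwise. A digit with input $\mathsf R$ becomes $\mathsf R$. Any other digit becomes
$$\mathbb 1\{\text{its value is }1\}+\mathbb 1\{\text{its input is }2\},$$
capped at $1$ for the top digit.

(vii) *Choice of bet.* For $j\in[b]$, the bit $y_j$ becomes $\mathbb 1\{a=a_1\}$ when the clock is at $j$, and is otherwise kept. Here $a_1$ is a fixed action.

The sources have $m$ parents and every other factor has at most two. Every factor has at most $W$ values. The number of exogenous factors is $4d_0+m+2+|\Omega|(j_0+1)$, which is at most $d_{\rm exo}$ by (4). We pad both parts with constant factors. Initially the clock is at **old**, the tree and the latch hold $\perp$, and the switches, gates and digits are $0$.

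A *cycle* runs from a **new** or **old** step to the end of the following pay period. A *phase* runs from one **new** step up to the next. A phase is *simple* if exactly one switch is drawn nonzero. Each cycle of a simple phase produces one sample, always from the same cell. The sample first appears on the first pay step, after $y$ has been written.

**Claim 1.** *At a pay step of a simple phase, the state determines whether the phase has produced at most $n+1$ samples. If it has, the state determines the latest sample and the histogram of the earlier ones.*

*Proof.* The maximum of the nodes at height $h$ equals the maximum of the leaves $h$ steps earlier. So the tree displays the most recent outputs in order. If the reset of the current phase is still in the tree, then so are all its samples.

Otherwise that reset was at the root at an earlier step $u$. Digit $j$ of each counter equals $\mathsf R$ at step $u+1+j$ and at no later step of the phase. Read the lowest $\mathsf R$ of a counter, and all digits above it, as $0$. Under this reading the digits agree with those of a counter started from zero at step $u+1$. This follows by induction on time, since digit $j$ of such a counter is zero through step $u+1+j$.

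Until the top digit is set, rule (vi) increases $\sum_j2^jk_{w,j}$ by one when the root is $w$ and preserves it otherwise. Once set, the top digit stays set for the rest of the phase, and it certifies more than $n+1$ samples. Adding the samples still in the tree gives the histogram. The latest sample is in the tree or in the latch. □

**The reward.** Call a cycle *scored* if it is among the first $n+1$ cycles of a simple phase. At its pay steps, let $w$ be the latest sample and $N$ the histogram of the earlier samples of the phase, and set
$$r:=\tfrac12+\tfrac14g_y^N(w).$$
In all other states $r:=1/2$. By Claim 1 this is a function of the state. It does not depend on the hidden parameters.

Two copies with the same exogenous path and the same actions earn equal rewards once their first pay period has ended. That period has expected length at most $H$, so $H_{\rm endo}(M)\le H/2$.

### C.4 The Regret

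The actions of a cycle affect only the rewards of that cycle. In a scored cycle $u$ with row $p_\theta$ and histogram $N$, an optimal policy therefore writes a maximizer of $p_\theta g_y^N$. If the learner writes $y^{(u)}$, put
$${\rm loss}_u:=\max_yp_\theta g_y^N-p_\theta g_{y^{(u)}}^N\ge0.$$
Put ${\rm loss}_u:=0$ in the other cycles. Let $m_u$ be the expected number of pay steps of cycle $u$ within the horizon, given its starting time. The sample and the length of the pay period are drawn independently after $y^{(u)}$ is written, so
$${\rm Reg}_T(M)=\tfrac14\sum_u\mathbb E[m_u\,{\rm loss}_u].\tag{16}$$

For $n+1<u\le R$ and $n/2<t\le n$, let $\mathcal E_{u,t}$ be the event that:

- cycle $u$ starts by step $T/2$;
- it is the $(t+1)$-th cycle of a simple phase;
- no earlier phase selected the cell of this phase.

A cycle has mean length $b+2+H\le4H$, so the first condition has probability at least $1/2$ by Markov's inequality. It is independent of the other two. The second has probability $\frac1n(1-\frac1n)^t(1-\frac1{d_0})^{d_0-1}\gtrsim1/n$. Each earlier cycle starts a phase that selects a given cell with probability at most $1/(n\Sigma_0)$. So, given the second condition, the third fails with probability at most $R/(n\Sigma_0)\le1/2$. Thus $\Pr(\mathcal E_{u,t})\gtrsim1/n$.

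On $\mathcal E_{u,t}$ we have $m_u\ge H\big(1-(1-1/H)^H\big)\ge H/2$. For fixed $u$ these events are disjoint, so (16) gives
$${\rm Reg}_T(M)\gtrsim H\sum_{n+1<u\le R}\ \frac2n\sum_{n/2<t\le n}\mathbb E[{\rm loss}_u\mid\mathcal E_{u,t}].\tag{17}$$

Now draw the hidden parameters independently and uniformly. The event $\mathcal E_{u,t}$ depends only on the clock, the contexts and the switches, which are independent of the parameters. On this event, the learner's observations before the draw depend on the current parameter only through $t$ i.i.d. samples. By Lemma 5(i), the bet it writes has conditional mean zero. Hence, averaged over the parameters,
$$\mathbb E[{\rm loss}_u\mid\mathcal E_{u,t}]=\mathbb E\max_yp_\theta g_y^{N_t}.$$
By (17) and Lemma 5(ii), the average regret is at least a constant times
$$\frac{HR}{\sqrt n}\big(W\lceil b/\log W\rceil\big)^{1/4}\gtrsim\sqrt{H\Sigma_0T}\,\big(W\lceil b/\log W\rceil\big)^{1/4}.$$
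Some choice of the hidden parameters attains at least this average.

### C.5 The Gain Benchmark and Communication

Fix the hidden parameters. Let $A_u$ be the expected optimal reward above $1/2$ per pay step of cycle $u$. Splitting by the position of the cycle in its phase,
$$A_u=\sum_{t=0}^{\min\{n,u-2\}}\tfrac1n\big(1-\tfrac1n\big)^tA^{(t)}.$$
Here $A^{(t)}$ does not depend on $u$, and $A^{(t)}\ge0$ because the zero bet is always available. So $A_u$ increases to a limit $A\le1/4$, and $\lambda^\star=\frac12+AH/(b+2+H)$.

The optimal reward per pay step is independent of the cycle lengths. By Wald's identity, the expected number of pay steps up to time $T$ is at most $HT/(b+2+H)+H$. Therefore $V_1^\star(s^1)\le T\lambda^\star+H$. By (4), the additive $H$ is absorbed into the bound.

To make $M$ communicating, mix every exogenous row with the uniform law at weight $\varrho>0$. Every exogenous state is then reachable in one step, and the bits $y_j$ can be set one at a time. As $\varrho\to0$, all $T$-step values converge, uniformly over learners. So for small $\varrho$ the span is at most $H$ and the bound on ${\rm Reg}_T$ persists.

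It remains to check the gain. The unperturbed optimal gain is the same from every state, since a fresh phase eventually erases the initial condition. An optimal stationary policy thus has a finite bias $h$ with $\lambda^\star+h=r+Ph$ under that policy. After the perturbation its gain is at least $\lambda^\star-\varrho\,d_{\rm exo}\,{\rm sp}(h)$. The family is finite, so one small $\varrho$ serves all its members. □

## D PROOF OF PROPOSITION 1

Use the instance of §C.3 with $b=1$ and $\Omega=[W-2]$, and give all $\Sigma_0$ source cells the same row $p$.

To choose $p$, we use the classical minimax bound for estimating a distribution (see Han et al., 2015). For $n\ge|\Omega|\ge2$, every possibly randomized estimator from $n$ samples has expected $\ell_1$ error $\gtrsim\sqrt{|\Omega|/n}$ at some $p$. Apply this to the estimator that picks $t$ uniformly in $(n/2,n]$ and returns $\hat p(N_t)$. We obtain a $p$ with
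$$\frac2n\sum_{n/2<t\le n}\mathbb E\|\hat p(N_t)-p\|_1\gtrsim\sqrt{W/n}.$$

For a histogram $N$, write $\hat p=\hat p(N)$ and $f:={\rm sign}(\hat p-p)$. Use the menu
$$g_0^N:=0,\qquad g_1^N:=\tfrac12\big(f-\tfrac12(pf+\hat pf)\big).$$
Then $\hat pg_1^N=-pg_1^N=\frac14\|\hat p-p\|_1$.

On $\mathcal E_{u,t}$ the learner's histogram for the current cell is $N$. Unless $\hat p=p$, its model strictly prefers $y=1$, so ${\rm loss}_u=\frac14\|\hat p-p\|_1$. Inequality (17) holds for any menu, and it gives
$${\rm Reg}_T(M)\gtrsim HR\sqrt{W/n}\gtrsim\sqrt{Hd_{\rm exo}W^{m+1}T}.\qquad\square$$

## E RELATED WORK IN DETAIL

**Factored MDPs.** The upper bounds of Osband & Van Roy (2014), Xu & Tewari (2020) and Rosenberg & Mansour (2021) charge $W$ per row under the root. Tian et al. (2020) and Chen et al. (2021) replace this by $\log|\mathcal S|$ in the episodic setting. Linearizing the error over the factors and splitting the variance among them are their ideas, and Lemma 2 is a version with a relative-entropy remainder. The lower bounds in these papers and in Anonymous (2026) grow with the number of rows and have no further power of $W$. Selecting a random cell and merging outputs through a tree follow Rosenberg & Mansour (2021).

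**MDPs with exogenous information.** Maran et al. (2026) and Liang et al. (2026) prove regret bounds without optimism for episodic problems with known endogenous dynamics. The rate of Maran et al. grows as $\sqrt{|\mathcal S_{\rm exo}|}$, which is exponential in $d_{\rm exo}$ here. For i.i.d. contexts and sampling access, Pla et al. (2026) obtain PAC bounds free of the number of contexts. Wan et al. (2024) obtain a lower bound that grows with the exogenous alphabet by using sign vectors as actions. Theorem 2 needs only two actions and one endogenous bit.

**Adaptive data analysis.** Dwork et al. (2015) study queries that depend on the sample through earlier answers. Elder (2016) uses error-correcting codes to create a posterior that is very uncertain in one direction, which is the closest precursor of Lemma 4. In our setting each query comes with a fresh sample, so such uncertainty is short-lived. The fourth root measures how often it can be renewed.

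**Algorithmic ingredients.** Correcting a proxy distribution under a relative-entropy potential is the idea behind private multiplicative weights (Hardt & Rothblum, 2010). The audit applies it from a warm start, where the potential is only $\widetilde O(W/n)$. Span clipping is due to Fruit et al. (2018), and Zamir et al. (2026) combine it with Bernstein bonuses. We clip separately at each exogenous state, and the auxiliary trajectory of §B.3 takes the place of an exogenous bonus.
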